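\documentclass{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Worst-case comparison of Bregman divergences]{Worst-case comparison of Bregman divergences\\ in regularized optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morikuni, Sakakibara, and Takatsu introduced a class of separable Bregman divergences for which the error of a regularized optimal transport problem on a finite set can decay faster than exponentially.
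We show that this advantage over the Kullback--Leibler divergence cannot be made uniform in the data.
If the error for a separable Bregman divergence is at most a constant multiple of the Kullback--Leibler error on all problems, then the two errors agree up to a constant factor after the parameter is rescaled.
The same holds with any member of their class in place of the Kullback--Leibler divergence.
When one marginal is uniform on $n\geq4$ points, we determine the logarithm of the worst ratio to the Kullback--Leibler error up to a factor $1-3/n$ and an additive $\log 2$.
For each superexponential member of their class and infinitely many $n$, we construct an $n\times n$ assignment problem with costs in $\{0,1\}$ whose error exceeds $1/n$ for all parameters $\eps\geq(\log n)^5/n$, while the Kullback--Leibler error is at most $ne^{-1/\eps}$.
This range of $\eps$ is optimal up to a power of $\log n$.
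\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A strictly convex penalty makes an \emph{optimal transport problem} easier to handle, at the price of an error in the transport cost.
We ask whether one penalty can have a smaller error than another on all problems at once.

For $n\in\mathbb{N}$, let $\mathcal{P}_n$ be the set of probability vectors in $\mathbb{R}^n$, and let $u_n\in\mathcal{P}_n$ be the uniform one.
Given $x\in\mathcal{P}_I$ and $y\in\mathcal{P}_J$, we write $\Pi(x,y)$ for the polytope of \emph{transport plans}, that is, nonnegative matrices $\Pi=(\pi_{ij})$ with row sums $x$ and column sums $y$.
One such plan is $x\otimes y=(x_iy_j)$.
Rows and columns of mass zero play no role, so marginals are always taken to have positive entries.
A cost matrix $C=(c^{ij})\in\mathbb{R}^{I\times J}$ defines the problem
\begin{equation}\label{eq:LP}
\min_{\Pi\in\Pi(x,y)}\langle C,\Pi\rangle,\qquad \langle C,\Pi\rangle:=\sum_{i,j}c^{ij}\pi_{ij},
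\end{equation}
which we call an \emph{assignment problem} if $x=y=u_n$.

\begin{definition}\label{def:gen}
A \emph{generator} is a strictly convex function $U\in C([0,1])\cap C^1((0,1])$.
Its (separable) \emph{Bregman divergence} is
\[
D_U(\Pi,x\otimes y):=\sum_{i,j}\left[U(\pi_{ij})-U(x_iy_j)-(\pi_{ij}-x_iy_j)U'(x_iy_j)\right].
\]
For $\eps>0$, let $\Pi^U(C,x,y,\eps)$ be the unique minimizer of $\langle C,\cdot\rangle+\eps D_U(\cdot,x\otimes y)$ on $\Pi(x,y)$.
Its \emph{error} is
\[
E_U(C,x,y,\eps):=\langle C,\Pi^U(C,x,y,\eps)\rangle-\min_{\Pi\in\Pi(x,y)}\langle C,\Pi\rangle.
\]
\end{definition}

The generator $U_o(r):=r\log r$ gives the Kullback--Leibler divergence $D_{\KL}$, and we write $E_{\KL}:=E_{U_o}$.
Morikuni, Sakakibara, and Takatsu~\cite{MST} study the following class of generators.

\begin{assumption}\label{ass}
The generator $U$ belongs to $C^2((0,1))$, the function $\phi_U(r):=rU''(r)$ is positive and non-decreasing on $(0,1)$, and $U'(0):=\lim_{r\downarrow0}U'(r)=-\infty$.
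\end{assumption}

Suppose that $\langle C,\cdot\rangle$ is not constant on $\Pi(x,y)$.
Let $\Delta_C(x,y)$ be the difference of its two smallest distinct values on the vertices, and let $\mathfrak{D}_U(x,y)$ be the maximum of $D_U(\cdot,x\otimes y)$ on $\Pi(x,y)$.
Under Assumption~\ref{ass}, it is proved in~\cite[Theorem~1.7]{MST} that
\begin{equation}\label{eq:MST}
E_U(C,x,y,\eps)\leq\Delta_C(x,y)\cdot e_U\left(-\frac{\Delta_C(x,y)}{\eps}+\mathfrak{D}_U(x,y)+\nu_U(x,y)\right)
\end{equation}
for all $\eps$ below an explicit threshold, which is at most $\Delta_C(x,y)/\mathfrak{D}_U(x,y)$.
Here $e_U$ is the inverse function of $U'$, and $\nu_U(x,y)$ does not depend on $C$ or $\eps$.

Two more notions are needed for our results.

\begin{definition}\label{def:omega}
Under Assumption~\ref{ass}, set $\phi_U(0):=\lim_{r\downarrow0}\phi_U(r)$, and call $U$ \emph{superexponential} if $\phi_U(0)=0$.
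For arbitrary generators $U,W$ and $r\in(0,1]$, the \emph{deviation} of $U$ from $W$ below $r$ is
\[
\omega_{U,W}(r):=\inf_{\lambda>0}\ \sup_{\substack{p,q>0\\ p+q<r}}
\left|\lambda\left(U'(p)-U'(q)\right)-\left(W'(p)-W'(q)\right)\right|\in[0,\infty].
\]
\end{definition}

We check in Subsection~\ref{sub:def} that $U$ is superexponential exactly when $e_U(-\tau)$ decays faster than every exponential as $\tau\to\infty$, and that $\omega_{U,U_o}\equiv\infty$ in this case.
The basic examples from~\cite[Subsection~5.3]{MST} are the generators $U_\alpha$ with
\begin{equation}\label{eq:Ualpha}
U_\alpha'(r)=1-\frac{(-\log r)^\alpha}{\Gamma(\alpha+1)},\qquad\alpha\in(0,1).
\end{equation}
On the $3\times3$ problem tested in~\cite[Section~6]{MST}, they have smaller errors than $U_o$.
Together with~\eqref{eq:MST}, this suggests that a suitable generator might improve on $U_o$ for all data, at least after the parameter is adjusted.

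Our first theorem shows that the deviation governs both the possible gain and the unavoidable loss.
It does not require Assumption~\ref{ass}.

\begin{theorem}\label{thm:ratio}
Let $U$ be a generator, let $n\geq4$, and set $\omega:=\omega_{U,U_o}(1/n)\in[0,\infty]$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\omega<\infty$, then there is $\lambda>0$ such that
\[
e^{-n\omega}E_{\KL}(C,x,u_n,\eps)\leq E_U(C,x,u_n,\lambda\eps)\leq e^{n\omega}E_{\KL}(C,x,u_n,\eps)
\]
for all $I\in\mathbb{N}$, $C\in\mathbb{R}^{I\times n}$, $x\in\mathcal{P}_I$, and $\eps>0$.
\item If $1\leq K<(1+e^{(n-3)\omega})/2$, then there is $x\in\mathcal{P}_{2n}$ with the following property.
For every sufficiently small $\eps>0$, there is $C\in[0,1]^{2n\times n}$ such that
\[
E_U(C,x,u_n,\eps')>K\,E_{\KL}(C,x,u_n,\eps)>0\quad\text{for all }\eps'\geq e^{-1/(2\eps)}.
\]
\end{enumerate}
\end{theorem}

Thus, under the best rescaling of the parameter, the logarithm of the worst ratio $E_U/E_{\KL}$ over problems with $y=u_n$ lies between $(n-3)\omega-\log2$ and $n\omega$.
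A superexponential generator loses an arbitrarily large factor already on $8\times4$ problems, even if it is granted an exponentially smaller parameter.

The second theorem finds all generators that are never much worse than a given member of the class.
None of them is substantially better.

\begin{theorem}\label{thm:rigid}
Let $U$ be a generator, and let $W$ satisfy Assumption~$\ref{ass}$.
The following conditions are equivalent, where $I,J\in\mathbb{N}$, $x\in\mathcal{P}_I$, and $y\in\mathcal{P}_J$ are arbitrary and the constants do not depend on them.
\begin{enumerate}[label={\rm(\Alph*)}]
\item There are $K,N\geq1$ such that $E_U(C,x,y,\eps^N)\leq K\,E_W(C,x,y,\eps)$ for all $C\in[0,1]^{I\times J}$ and $\eps\in(0,1/2]$.
\item There are $K\geq1$ and $\lambda>0$ such that, for all $C\in\mathbb{R}^{I\times J}$ and $\eps>0$,
\[
K^{-1}E_W(C,x,y,\eps)\leq E_U(C,x,y,\lambda\eps)\leq K\,E_W(C,x,y,\eps).
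\]
\item There are $\lambda>0$, $\mu\in\mathbb{R}$, and $M\geq0$ such that $|\lambda U'(r)-W'(r)-\mu|\leq Mr$ on $(0,1]$, with $M=0$ if $W$ is superexponential.
\end{enumerate}
\end{theorem}

The costs in Theorem~\ref{thm:ratio}\,(ii) depend on $\eps$ and have a very small gap $\Delta_C$, so both errors are small.
The third theorem exhibits a loss for costs in $\{0,1\}$, where it is nearly as large as possible.

\begin{theorem}\label{thm:assign}
Let $U$ satisfy Assumption~$\ref{ass}$ and be superexponential.
\begin{enumerate}[label={\rm(\roman*)}]
\item For infinitely many $n$, there is $C\in\{0,1\}^{n\times n}$ such that
\begin{alignat*}{2}
E_{\KL}(C,u_n,u_n,\eps)&\leq ne^{-1/\eps}&\quad&\text{for all }\eps>0,\\
E_U(C,u_n,u_n,\eps)&>\frac1n=\Delta_C(u_n,u_n)&\quad&\text{for all }\eps\geq\frac{(\log n)^5}{n}.
\end{alignat*}
\item Let $U=U_\alpha$ and $\alpha,\beta\in(0,1)$.
There is $c>0$ such that, for infinitely many $n$, some $C\in\{0,1\}^{n\times n}$ and $\eps\in(0,n^{-\beta}]$ satisfy
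\[
E_{\KL}(C,u_n,u_n,\eps)\leq ne^{-1/\eps},\qquad E_U(C,u_n,u_n,\eps)\geq c\,\eps\,\mathfrak{D}_U(u_n,u_n).
\]
\end{enumerate}
\end{theorem}

On the problems in~(i), the accuracy $1/n$ is reached by the Kullback--Leibler divergence at $1/\eps=2\log n$, whereas $U$ requires $1/\eps>n/(\log n)^5$.
Since the right-hand side of~\eqref{eq:MST} never exceeds $\Delta_C$, no estimate of that form holds for them at any $\eps\geq(\log n)^5\Delta_C$.
In the other direction, every assignment problem with $n\geq2$ satisfies
\begin{equation}\label{eq:slow}
E_U(C,u_n,u_n,\eps)\leq\eps\,\mathfrak{D}_U(u_n,u_n)\leq\eps\,\phi_U(1/n)\log n
\end{equation}
(see Subsection~\ref{sub:opt}).
Hence the range of $\eps$ in~(i) is optimal up to a factor $(\log n)^6$, and the lower bound in~(ii) is optimal up to the constant $c$.

We now place these results among earlier work.
For the entropic penalty in linear programming, exponential convergence is due to Cominetti and San Mart\'in~\cite{CM}, and Weed~\cite{Weed} proves the explicit bound that~\eqref{eq:MST} extends.
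Dessein et al.~\cite{DPR} develop a framework and algorithms for Bregman regularization.
Gonz\'alez-Sanz and Nutz~\cite{GN} determine the parameter below which the quadratic penalty has no error at all.
For measures on Euclidean space, rates for general divergences are given by Eckstein and Nutz~\cite{EN} and sharp asymptotics by Cardoso-Perell\'o et al.~\cite{CGN}, while Suguro and Yachimura~\cite{SY} compare the rates for the Tsallis and Kullback--Leibler divergences.
These results estimate each error separately, whereas we bound the ratio of two errors on the same problem, uniformly in the data.

The closest earlier lower bound is Weed's assignment problem~\cite[Section~4]{Weed}, on which the entropic penalty needs $1/\eps$ of order $n$.
We borrow from it the idea of adding up the optimality conditions along a long cycle.
The new difficulty is that our cycle must be hard for $U$ and easy for $U_o$.
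The Kullback--Leibler divergence has been characterized by axioms on projection rules in~\cite{Csiszar} and by scale invariance in~\cite[Proposition~4.4]{MST}.
Those characterizations start from exact identities, whereas Theorem~\ref{thm:rigid} starts from a one-sided inequality with an arbitrary constant.

Section~\ref{sec:prelim} collects the optimality conditions and a comparison lemma.
Theorems~\ref{thm:ratio} and~\ref{thm:rigid} are proved in Section~\ref{sec:ratio}, and Theorem~\ref{thm:assign} in Section~\ref{sec:assign}.
Section~\ref{sec:examples} treats specific generators and shows that a nonseparable penalty avoids the loss on assignment problems.
Section~\ref{sec:conclusion} lists open questions.
All lemmas, as well as Proposition~\ref{prop:nonsep}, are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{On Definition~\ref{def:omega}}\label{sub:def}
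Under Assumption~\ref{ass}, l'H\^opital's rule gives $U'(r)/\log r\to\phi_U(0)$ as $r\downarrow0$.
Equivalently, $\tau^{-1}\log e_U(-\tau)\to-1/\phi_U(0)$ as $\tau\to\infty$.
This limit is $-\infty$ exactly when $U$ is superexponential.

Next, let $U,W$ be generators with $W'(0)=-\infty$.
If the supremum in Definition~\ref{def:omega} is finite for some $\lambda$, then $\lambda U'-W'$ is bounded near $0$, so that
\begin{equation}\label{eq:lambda}
U'(0)=-\infty,\qquad\lambda=\lim_{t\downarrow0}\frac{W'(t)}{U'(t)}.
\end{equation}
Hence a finite deviation $\omega_{U,W}(r)$ is attained at a single $\lambda$, which does not depend on $r$.
In particular, $\omega_{U,U_o}\equiv\infty$ unless $U'(t)/\log t$ has a positive finite limit as $t\downarrow0$.
By continuity, allowing $p+q=r$ does not change the supremum.

\subsection{Optimality conditions}\label{sub:opt}
The following facts are standard.

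\begin{lemma}\label{lem:basic}
Let $U$ be a generator, and fix $C,x,y$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The function $\eps\mapsto E_U(C,x,y,\eps)$ is non-decreasing and is at most $\eps\,\mathfrak{D}_U(x,y)$.
\item If $U'(0)=-\infty$, then all entries $\pi_{ij}$ of $\Pi^U(C,x,y,\eps)$ are positive, and there are $f\in\mathbb{R}^I$ and $g\in\mathbb{R}^J$ such that
\begin{equation}\label{eq:KKT}
U'(\pi_{ij})-U'(x_iy_j)+c^{ij}/\eps=f_i+g_j\quad\text{for all }i,j.
\end{equation}
\item There is a nonnegative matrix $\overline{C}$ such that $\langle C,\Pi\rangle-\min_{\Pi(x,y)}\langle C,\cdot\rangle=\langle\overline{C},\Pi\rangle$ for all $\Pi\in\Pi(x,y)$.
\end{enumerate}
\end{lemma}

By~(iii), if two plans agree entrywise up to a factor $K$, then so do their errors.

Under Assumption~\ref{ass}, the function $\phi_U(1/n)U_o-U$ is convex on $[0,1/n]$ for $n\geq2$.
Therefore
\begin{equation}\label{eq:weaker}
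D_U(\Pi,u_n\otimes u_n)\leq\phi_U(1/n)\,D_{\KL}(\Pi,u_n\otimes u_n)\leq\phi_U(1/n)\log n
\end{equation}
on $\Pi(u_n,u_n)$, and~\eqref{eq:slow} follows from Lemma~\ref{lem:basic}\,(i).
Note that the penalty $D_U$ in Theorem~\ref{thm:assign} is thus pointwise much smaller than $D_{\KL}$, although it causes the larger error.

\subsection{Comparison of two regularized plans}
A change of generator can be viewed as a perturbation of the cost; see~\cite{NBP} for this viewpoint in the case of $f$-divergences.
We control its effect by the cycle decomposition used in the sensitivity analysis of convex network flows, as in~\cite{GV}.

\begin{lemma}\label{lem:cycle}
Let $U,W$ be generators with $U'(0)=W'(0)=-\infty$, and let $\lambda>0$.
Set
\[
(\pi_{ij}):=\Pi^U(C,x,y,\lambda\eps),\qquad(\pi'_{ij}):=\Pi^W(C,x,y,\eps),\qquad H:=\lambda U'-W',
\]
and $h_{ij}:=H(\pi_{ij})-H(x_iy_j)$.
If $\pi_{ij}\neq\pi'_{ij}$, then there are $k\geq2$, distinct rows $i_1,\dots,i_k$, and distinct columns $j_1,\dots,j_k$ such that
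\[
|W'(\pi_{ij})-W'(\pi'_{ij})|\leq\left|\sum_{l=1}^k\left(h_{i_lj_l}-h_{i_{l+1}j_l}\right)\right|,\qquad i_{k+1}:=i_1.
\]
\end{lemma}

\section{Proofs of Theorems~\ref{thm:ratio} and~\ref{thm:rigid}}\label{sec:ratio}
Along a path of entries of cost zero, the potentials in~\eqref{eq:KKT} change by an alternating sum of values of $U'$.
Our lower bounds come from paths on which this sum vanishes for one generator but not for the other.

\begin{definition}\label{def:chain}
Let $n\geq4$.
A \emph{chain} of length $n$ consists of $y\in\mathcal{P}_n$ with $y_1=y_n$ and positive numbers $p_2,\dots,p_n$ and $q_1,\dots,q_{n-1}$ such that
\[
q_1<y_1,\qquad p_n<y_n,\qquad p_j+q_j<y_j\quad\text{for }2\leq j\leq n-1.
\]
With $x_i:=p_i+q_{i-1}$ for $2\leq i\leq n$, its \emph{drift} for a generator $V$ is
\[
\delta_V:=\sum_{i=2}^n\left[V'(p_i)-V'(x_iy_i)-V'(q_{i-1})+V'(x_iy_{i-1})\right].
\]
\end{definition}

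The first lemma converts a difference of drifts into a ratio of errors.
Its proof joins the two ends of the chain by a row of very small mass.

\begin{lemma}\label{lem:probe}
Let $U$ be a generator, let $W$ satisfy Assumption~$\ref{ass}$, and set $b:=1/\phi_W(1/2)$.
Suppose that a chain of length $n$ and a number $K\geq1$ satisfy
\[
\delta_U=0,\qquad|\delta_W|>\phi_W(0)\log(2K-1).
\]
Then there are $x\in\mathcal{P}_{2n}$ and matrices $C_\eps\in[0,1]^{2n\times n}$ such that, for all sufficiently small $\eps>0$,
\[
E_U(C_\eps,x,y,\eps')>K\,E_W(C_\eps,x,y,\eps)>0\quad\text{for all }\eps'\geq e^{-b/(2\eps)}.
\]
\end{lemma}

The second lemma supplies such chains.
It rests on Hyers' method~\cite{Hyers} for approximately additive functions.

\begin{lemma}\label{lem:hyers}
Let $U,W$ be generators with $W'(0)=-\infty$, and let $n\geq4$.
The supremum of $|\delta_W|$ over all chains with $y=u_n$ and $\delta_U=0$ is at least $(n-3)\,\omega_{U,W}(1/n)$.
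\end{lemma}

\begin{proof}[Proof of Theorem~$\ref{thm:ratio}$]
(i) Take $W=U_o$ and $\lambda$ as in~\eqref{eq:lambda}, and apply Lemma~\ref{lem:cycle}.
Since $y=u_n$, the term $H(x_iy_j)$ depends only on the row.
Each row of the cycle occurs once with each sign, so these terms cancel.
Moreover, $\pi_{i_lj_l}+\pi_{i_{l+1}j_l}\leq1/n$ and $k\leq n$.
Hence
\[
\left|\log\frac{\pi_{ij}}{\pi'_{ij}}\right|\leq\sum_{l=1}^k\left|H(\pi_{i_lj_l})-H(\pi_{i_{l+1}j_l})\right|\leq n\omega
\]
whenever $\pi_{ij}\neq\pi'_{ij}$.
The claim follows from Lemma~\ref{lem:basic}\,(iii).

(ii) The hypothesis says that $\log(2K-1)<(n-3)\omega$.
By Lemma~\ref{lem:hyers}, some chain with $y=u_n$ satisfies $\delta_U=0$ and $|\delta_{U_o}|>\log(2K-1)$.
Since $\phi_{U_o}\equiv1$, Lemma~\ref{lem:probe} applies with $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:rigid}$]
Assume (C).
If $W$ is superexponential, then $\lambda D_U=D_W$, and (B) holds with $K=1$.
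Otherwise we use Lemma~\ref{lem:cycle}.
We have $|h_{ij}|\leq M(\pi_{ij}+x_iy_j)$, and the positions on the cycle are distinct.
Thus
\[
\phi_W(0)\left|\log\frac{\pi_{ij}}{\pi'_{ij}}\right|\leq|W'(\pi_{ij})-W'(\pi'_{ij})|\leq2M
\]
for all $i,j$, where the first inequality follows from $W''(r)\geq\phi_W(0)/r$.
By Lemma~\ref{lem:basic}\,(iii), condition (B) holds with
\begin{equation}\label{eq:K}
K=\exp\left(2M/\phi_W(0)\right).
\end{equation}

Assume (B), and choose $N\geq1$ with $2^{1-N}\leq\lambda$.
Then $\eps^N\leq\lambda\eps$ for $\eps\leq1/2$, and (A) follows from Lemma~\ref{lem:basic}\,(i).

Finally, assume (A), and set $B:=\phi_W(0)\log(2K-1)$.
We have $\eps^N\geq e^{-b/(2\eps)}$ for small $\eps$.
Hence Lemma~\ref{lem:probe} shows that
\begin{equation}\label{eq:allchains}
|\delta_W|\leq B\quad\text{for every chain with }\delta_U=0.
\end{equation}
Lemma~\ref{lem:hyers} then gives $\omega_{U,W}(1/n)\leq B/(n-3)$ for all $n\geq4$.
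Let $\lambda$ be as in~\eqref{eq:lambda}, and set $H:=\lambda U'-W'$.
The oscillation of $H$ on $(0,1/(2n))$ is at most $B/(n-3)$.
Therefore $\mu:=\lim_{r\downarrow0}H(r)$ exists and $H(r)-\mu=O(r)$ as $r\downarrow0$.
As $H$ is continuous on $(0,1]$, this proves (C) when $\phi_W(0)>0$.

If $\phi_W(0)=0$, then $B=0$ and $\omega_{U,W}(1/4)=0$, so $H\equiv\mu$ on $(0,1/4)$.
To extend this identity, fix $r\in(0,1)$ and a small $\rho>0$.
Consider the chain of length $5$ with
\[
y_2=r+2\rho,\qquad y_1=y_3=y_4=y_5=\frac{1-y_2}{4},\qquad p_2=r,\qquad q_1=q_2=p_3=q_4=p_5=\rho,
\]
and $p_4,q_3\in(0,\rho]$.
The numbers $p_4,q_3$ enter $\delta_U$ only through the term $i=4$, which equals $U'(p_4)-U'(q_3)$ because $y_3=y_4$.
Since $U'(0)=-\infty$, this term takes every real value, and we choose $p_4,q_3$ so that $\delta_U=0$.
Then $\delta_W=0$ by~\eqref{eq:allchains}.
All arguments in the drift other than $p_2$ and $x_2y_2$ are less than $1/4$, whence
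\[
0=\lambda\delta_U-\delta_W=H(r)-H\left((r+\rho)(r+2\rho)\right).
\]
Letting $\rho\downarrow0$ gives $H(r)=H(r^2)$.
Repeated squaring brings $r$ into $(0,1/4)$, so $H\equiv\mu$ on $(0,1)$, and on $(0,1]$ by continuity.
This is (C) with $M=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:assign}}\label{sec:assign}
We arrange that the entries $r,\,r/m,\,r/m^2,\,r/m$ repeat along a path of cost zero.
The alternating sum of their logarithms vanishes, but the alternating sum of the values of $U'$ accumulates from period to period.

Let $m\geq2$ be an even integer and $L\geq2$ an integer, and set
\[
n:=\frac{(4L+1)m^2}{2},\qquad r:=\frac1{2n}.
\]
Take disjoint sets $V_0,\dots,V_{4L+1}$, where $V_0$ and $V_{4L+1}$ have $m^2/2$ elements and the others are copies of $\{1,\dots,m\}^2$.
The sets with odd index form the $n$ rows, and those with even index form the $n$ columns.
For $1\leq k\leq4L+1$, the \emph{layer} $G_k$ consists of the following pairs of an element of $V_{k-1}$ and an element of $V_k$:
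\begin{itemize}
\item all pairs, if $k\equiv1\pmod4$;
\item the pairs whose first coordinates agree, if $k$ is even;
\item the pairs in which both coordinates agree, if $k\equiv3\pmod4$.
\end{itemize}
We regard these pairs as positions in an $n\times n$ matrix.
Let $C_{L,m}$ be $0$ on $G:=\bigcup_kG_k$ and $1$ elsewhere.
This matrix does not depend on any generator.

\begin{lemma}\label{lem:KL}
For $C=C_{L,m}$, we have $\Delta_C(u_n,u_n)=1/n$ and $E_{\KL}(C,u_n,u_n,\eps)\leq ne^{-1/\eps}$ for all $\eps>0$.
\end{lemma}

\begin{lemma}\label{lem:plateau}
Let $U$ satisfy Assumption~$\ref{ass}$, and set $\kappa:=U'(r)-2U'(r/m)+U'(r/m^2)$.
If $\eps>0$ satisfies $1/\eps\leq(L-1)\kappa/2$, then
\[
E_U(C_{L,m},u_n,u_n,\eps)\geq\frac1{4L+1}\min\left\{\frac13,\frac{\kappa}{10\,\phi_U(r)}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~$\ref{thm:assign}$]
We take $C=C_{L,m}$.
By Lemma~\ref{lem:KL}, only the lower bounds remain to be proved.

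(i) The sequence $\phi_k:=\phi_U(2^{-k})$ is non-increasing and tends to $0$.
Its sum diverges, because $U'(2^{-k})-U'(2^{-k-1})\leq\phi_k\log2$ and $U'(0)=-\infty$.
Consequently,
\[
\phi_k-\phi_{k+1}\geq k^{-9/4}
\]
for infinitely many $k$, since otherwise $\phi_k=O(k^{-5/4})$.
For a large such $k$, let $m:=2\lceil k^{9/8}\rceil$, and let $L$ be the largest integer for which $n\leq2^{k-2}$.
Then $n\geq2^{k-3}$ and $m\geq8$, so that $r/2\geq2^{-k}$ and $r/m\leq2^{-k-1}$.
The monotonicity of $\phi_U$ yields
\[
\kappa=\int_{r/m}^r\frac{\phi_U(t)-\phi_U(t/m)}{t}\,\mathrm{d}t
\geq\int_{r/2}^r\frac{\phi_k-\phi_{k+1}}{t}\,\mathrm{d}t\geq k^{-9/4}\log2.
\]
Now $L$ is of order $nk^{-9/4}$ and $k$ is of order $\log n$.
Hence $(L-1)\kappa/2$ is at least a constant multiple of $n(\log n)^{-9/2}$, which exceeds $n/(\log n)^5$ for large $k$.
For $\eps\geq(\log n)^5/n$, Lemma~\ref{lem:plateau} therefore gives
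\[
n\,E_U(C,u_n,u_n,\eps)\geq\min\left\{\frac{m^2}6,\frac{m^2\kappa}{20\,\phi_U(r)}\right\}.
\]
The right-hand side tends to infinity with $k$, because $m^2\kappa\geq4\log2$ and $\phi_U(r)\to0$.

(ii) Fix $d\in\mathbb{N}$ with $d/(d+2)>\beta$, set $L:=m^d$, and let $m\to\infty$ through even integers.
Both $a:=\log(2n)$ and $h:=\log m$ are of order $\log n$.
By~\eqref{eq:Ualpha} and the mean value theorem for second differences,
\[
\kappa=\frac{2(a+h)^\alpha-a^\alpha-(a+2h)^\alpha}{\Gamma(\alpha+1)}
\geq\frac{\alpha(1-\alpha)h^2(a+2h)^{\alpha-2}}{\Gamma(\alpha+1)}\geq c_1(\log n)^\alpha,
\]
where $c_1>0$ depends only on $\alpha$ and $d$.
Set $\eps:=2/((L-1)\kappa)$.
As $L$ is of order $n^{d/(d+2)}$, we have $\eps\leq n^{-\beta}$ for large $m$.
Since $\kappa/\phi_U(r)\to\infty$, Lemma~\ref{lem:plateau} gives
\[
E_U(C,u_n,u_n,\eps)\geq\frac1{3(4L+1)}\geq\frac{\eps\kappa}{54}
\]
for large $m$.
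On the other hand, $\mathfrak{D}_U(u_n,u_n)\leq\alpha(\log n)^\alpha/\Gamma(\alpha+1)$ by~\eqref{eq:weaker}, and the claim follows.
\end{proof}

\section{Examples and comparison}\label{sec:examples}

\subsection{Generators with infinite deviation}
For $U=U_\alpha$, the quotient $U'(r)/\log r$ tends to $0$ as $r\downarrow0$.
The same is true of the generators built from the complementary error function in~\cite[Subsection~5.4]{MST}, for which $U'(r)\sim-2\sqrt{-\log r}$.
For the Tsallis generators $U'(r)=(r^{1-q}-1)/(1-q)$ with $q<2$ and $q\neq1$, which include the quadratic one, the quotient tends to $0$ or $\infty$.
In all these cases, Theorem~\ref{thm:ratio}\,(ii) holds with $n=4$ and every $K\geq1$.

In the experiment of~\cite[Section~6]{MST}, the error for $U_\alpha$ becomes smaller as $\alpha$ becomes smaller.
This ordering does not persist for general data.
Indeed, condition (C) fails for $(U,W)=(U_\alpha,U_{\alpha'})$ whenever $\alpha\neq\alpha'$.
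By Theorem~\ref{thm:rigid}, each of these two generators is worse than the other by an arbitrarily large factor on some problem.

\subsection{Perturbations of the model case}
Let $U'(r)=\log r+r^\beta$ with $\beta\in(0,1)$.
This generator satisfies Assumption~\ref{ass} with $\phi_U(0)=1$, so~\eqref{eq:MST} gives the same exponential rate as for $U_o$.
Here $\omega_{U,U_o}(1/n)=n^{-\beta}$.
By Theorem~\ref{thm:ratio}, the worst ratio $E_U/E_{\KL}$ over problems with $y=u_n$ is $\exp(n^{1-\beta}+O(1))$, and no rescaling of the parameter reduces its order.

The scaled Fermi--Dirac generator of~\cite[Subsection~5.1]{MST} has $U'(r)=\log r-\log(a-r)$ with $a>1$.
It satisfies (C) for $W=U_o$ with $\lambda=1$ and $M=1/(a-1)$.
By~\eqref{eq:K}, its error agrees with $E_{\KL}$ up to the factor $e^{2/(a-1)}$ for all sizes, data, and parameters.
This is consistent with the absence of any improvement for this generator in~\cite[Section~6]{MST}.

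\subsection{A nonseparable penalty}
The loss in Theorem~\ref{thm:assign} is caused by separability and not by fast decay alone.
Fix $n\geq2$ and $\alpha\in(0,1)$, and set $A:=2n/\alpha$.
For $\Pi\in\Pi(u_n,u_n)$ and $s\in[0,A)$, define
\[
S(\Pi):=-\sum_{i,j}\pi_{ij}\log(n\pi_{ij}),\qquad
\psi(s):=\int_0^s\left(\log\frac At\right)^{\alpha-1}\mathrm{d}t,\qquad
\Phi(\Pi):=-\psi(S(\Pi)).
\]
Note that $S=\log n-D_{\KL}(\cdot,u_n\otimes u_n)$ takes values in $[0,\log n]$.
The plan $u_n\otimes u_n$ is a critical point of $\Phi$ on $\Pi(u_n,u_n)$.
Hence $\Phi$ differs by a constant from its own Bregman divergence with respect to that plan.

\begin{proposition}\label{prop:nonsep}
The function $\Phi$ is convex on $\Pi(u_n,u_n)$.
For all $C\in\mathbb{R}^{n\times n}$ and $\eps>0$, the function $\langle C,\cdot\rangle+\eps\Phi$ has a unique minimizer there.
This minimizer has positive entries, and its error $E_\Phi(C,\eps)$ satisfies
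\[
E_\Phi(C,\eps)\leq E_{\KL}(C,u_n,u_n,\eps).
\]
If the assignment problem for $C$ has a unique optimal plan, then
\[
E_\Phi(C,\eps)\leq\exp\left(-(1-o(1))\left(\frac{\Delta_C(u_n,u_n)}{\eps}\right)^{1/\alpha}\right)\quad\text{as }\eps\downarrow0.
\]
\end{proposition}

The exponent $1/\alpha$ is the one that~\eqref{eq:MST} gives for $U_\alpha$.
The proof shows that the minimizers for $\Phi$ are Kullback--Leibler plans with smaller parameters.
Thus a rate faster than exponential can also result from a mere change of parameter along the entropic path.

\section{Concluding remarks}\label{sec:conclusion}
For fixed data, the estimate~\eqref{eq:MST} favors superexponential generators as $\eps\downarrow0$.
We have shown that it cannot be strengthened to a comparison valid for all data.
Among separable Bregman divergences, no member of the class in Assumption~\ref{ass} can be uniformly improved by more than a constant factor and a rescaling of the parameter.

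Some questions remain.
We do not know the best power of $\log n$ in Theorem~\ref{thm:assign}\,(i), nor a sharp form of Theorem~\ref{thm:ratio} when neither marginal is uniform.
Our examples are also worst cases, and they leave open whether a uniform comparison holds for restricted costs such as the squared distance on the line.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}
Write $\Pi_\eps:=\Pi^U(C,x,y,\eps)$.
This plan minimizes $\eps^{-1}\langle C,\cdot\rangle+D_U(\cdot,x\otimes y)$.
Testing the problems for $\eps$ and $\eps'$ with each other's minimizers and adding the results gives
\[
\left(\frac1\eps-\frac1{\eps'}\right)\langle C,\Pi_\eps-\Pi_{\eps'}\rangle\leq0,
\]
which is the monotonicity in~(i).
Testing with an optimal plan for~\eqref{eq:LP} and using $D_U\geq0$ gives the upper bound.

Let $U'(0)=-\infty$.
At a plan with a zero entry, the derivative of the objective toward $x\otimes y$ is $-\infty$.
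Thus $\Pi_\eps$ has positive entries, and~\eqref{eq:KKT} is the Lagrange multiplier rule.

For~(iii), linear programming duality provides $f,g$ such that $f_i+g_j\leq c^{ij}$ for all $i,j$ and $\sum_if_ix_i+\sum_jg_jy_j$ is the value of~\eqref{eq:LP}.
Take $\overline{C}:=(c^{ij}-f_i-g_j)$.
\qed

\section{Proof of Lemma~\ref{lem:cycle}}
Draw an arc from row $a$ to column $b$ if $\pi_{ab}>\pi'_{ab}$, and from column $b$ to row $a$ if $\pi_{ab}<\pi'_{ab}$.
The two plans have the same marginals, so the weights $|\pi_{ab}-\pi'_{ab}|$ form a circulation.
Hence the arc of the position $(i,j)$ lies on a simple directed cycle
\[
i_1\to j_1\to i_2\to\dots\to i_k\to j_k\to i_1,\qquad k\geq2.
\]
Multiply~\eqref{eq:KKT} for $(U,\lambda\eps)$ by $\lambda$, and subtract~\eqref{eq:KKT} for $(W,\eps)$.
We find that $W'(\pi_{ab})-W'(\pi'_{ab})+h_{ab}$ is the sum of a function of $a$ and a function of $b$.
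Its alternating sum along the cycle therefore vanishes.
As $W'$ is increasing, this reads
\[
\sum_{(a,b)\text{ on the cycle}}|W'(\pi_{ab})-W'(\pi'_{ab})|=-\sum_{l=1}^k\left(h_{i_lj_l}-h_{i_{l+1}j_l}\right),
\]
and the left-hand side contains the term for $(i,j)$.
\qed

\section{Proof of Lemma~\ref{lem:probe}}
\emph{Step 1: the marginal $x$.}
Let $\sigma>0$ be smaller than $y_1-q_1$, $y_n-p_n$, and all the numbers $p_j,q_j$ of the chain.
Set $p_1:=q_n:=\sigma$.
Keep $x_2,\dots,x_n$ from Definition~\ref{def:chain}, and set
\[
x_1:=2\sigma,\qquad x_{n+j}:=y_j-p_j-q_j>0\quad\text{for }1\leq j\leq n.
\]
Then $x\in\mathcal{P}_{2n}$.
For $|t|\leq\sigma$, define $P(t)\in\Pi(x,y)$ by
\begin{gather*}
P(t)_{11}=\sigma-t,\qquad P(t)_{1n}=\sigma+t,\qquad P(t)_{n+j,j}=x_{n+j}\quad(1\leq j\leq n),\\
P(t)_{ii}=p_i-t,\qquad P(t)_{i,i-1}=q_{i-1}+t\quad(2\leq i\leq n),
\end{gather*}
with all other entries zero.
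Let $G$ be the set of these $3n$ positions.
As a bipartite graph on the rows and columns, $G$ is a cycle of length $2n$ with one pendant edge at each column.
Hence $G$ is connected, and the plans that vanish outside $G$ are exactly the $P(t)$.

For a generator $V$, let $P^V$ be the unique minimizer of $D_V(\cdot,x\otimes y)$ among these plans.
Since $y_1=y_n$, we have
\[
\frac{\mathrm{d}}{\mathrm{d}t}D_V(P(t),x\otimes y)=V'(\sigma+t)-V'(\sigma-t)-\delta_V(t)
\]
for $|t|<\sigma$, where
\[
\delta_V(t):=\sum_{i=2}^n\left[V'(p_i-t)-V'(x_iy_i)-V'(q_{i-1}+t)+V'(x_iy_{i-1})\right].
\]
The function $\delta_V(t)$ is continuous, does not depend on $\sigma$, and equals $\delta_V$ at $t=0$.
Thus $P^U=P(0)$.
As $W'(0)=-\infty$, we have $P^W=P(t_\sigma)$ with $s:=|t_\sigma|<\sigma$, and
\[
|\delta_W(t_\sigma)|=W'(\sigma+s)-W'(\sigma-s)\leq\phi_W(2\sigma)\log\frac{\sigma+s}{\sigma-s}.
\]
As $\sigma\downarrow0$, the left-hand side tends to $|\delta_W|$ and $\phi_W(2\sigma)$ tends to $\phi_W(0)$.
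By the hypothesis, we can fix $\sigma$ so small that $|\delta_W(t_\sigma)|>\phi_W(2\sigma)\log(2K-1)$.
Then $(\sigma+s)/(\sigma-s)>2K-1$, that is,
\begin{equation}\label{eq:sigma}
\sigma>K(\sigma-s).
\end{equation}
Let $j_*\in\{1,n\}$ be the column with $P^W_{1j_*}=\sigma-s$.
Note that $P^U_{1j_*}=\sigma$.

\emph{Step 2: the cost.}
Set $\theta:=e^{-3b/(4\eps)}$.
Let $C_\eps$ be $1$ outside $G$, $\theta$ at $(1,j_*)$, and $0$ on the rest of $G$.
One of $P(\pm\sigma)$ has cost zero, so the error of a plan equals its cost.

Let $V$ be a generator, and let $\gamma=\gamma(\eps)>0$ satisfy $\gamma\to0$ and $\theta/\gamma\to0$ as $\eps\downarrow0$.
We claim that $\Pi:=\Pi^V(C_\eps,x,y,\gamma)$ tends to $P^V$.
Indeed,
\[
\langle C_\eps,\Pi\rangle+\gamma D_V(\Pi,x\otimes y)\leq\theta+\gamma D_V(P^V,x\otimes y).
\]
So every limit point of $\Pi$ vanishes outside $G$ and has divergence at most that of $P^V$, which proves the claim.

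\emph{Step 3: the two errors.}
The claim with $V=U$ and $\gamma=e^{-b/(2\eps)}$ gives
\begin{equation}\label{eq:EU}
E_U(C_\eps,x,y,e^{-b/(2\eps)})\geq\theta\,(\sigma-o(1)).
\end{equation}
Now take $V=W$ and $\gamma=\eps$.
The entries of $\Pi$ on $G$ converge to positive limits, and $\theta/\eps\to0$.
Hence $f_i+g_j$ in~\eqref{eq:KKT} stays bounded for $(i,j)\in G$.
Since $G$ is connected, every $f_i+g_j$ is an alternating sum of such terms and stays bounded as well.
For $(i,j)\notin G$, we obtain $W'(\pi_{ij})\leq-1/\eps+O(1)$.
Assumption~\ref{ass} gives
\[
W'(1/2)-W'(t)\leq\frac1b\log\frac1{2t}\quad\text{for }t\in(0,1/2].
\]
Therefore $\pi_{ij}=O(e^{-b/\eps})=o(\theta)$ outside $G$, and
\[
E_W(C_\eps,x,y,\eps)=\theta\,(\sigma-s+o(1)).
\]
Together with~\eqref{eq:sigma} and~\eqref{eq:EU}, this proves the assertion for $\eps'=e^{-b/(2\eps)}$.
Larger values of $\eps'$ are covered by Lemma~\ref{lem:basic}\,(i).
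\qed

\section{Proof of Lemma~\ref{lem:hyers}}
Let $B$ be the supremum, which we may assume to be finite.
Set $k:=n-2\geq2$ and $r_0:=1/(3n)$.
We only use chains with $y=u_n$ and $q_1=r_0$, for which
\[
\delta_V=\sum_{j=2}^{n-1}\left(V'(p_j)-V'(q_j)\right)-\left(V'(r_0)-V'(p_n)\right).
\]
We call the $k$ pairs $(p_j,q_j)$ in this sum \emph{inner pairs}.
Any inner pair that is not specified below is $(r_0,r_0)$.

We first show that $U'(0)=-\infty$.
Suppose otherwise.
Let $p_2\downarrow0$, and choose $q_2<p_2$ with $W'(p_2)-W'(q_2)=B+1$.
Then $U'(p_2)-U'(q_2)\to0$, so we can choose $p_n\to r_0$ with $\delta_U=0$.
This gives $\delta_W\to B+1$, a contradiction.

Thus, for each $h\geq0$, there is a unique $r(h)\in(0,r_0]$ with $U'(r_0)-U'(r(h))=h$.
The function
\[
F(h):=W'(r_0)-W'(r(h))
\]
is continuous, nonnegative, and unbounded.
The chain with inner pairs $(r_0,r(h))$, $(r_0,r(h'))$ and with $p_n=r(h+h')$ has $\delta_U=0$.
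Hence
\[
|F(h)+F(h')-F(h+h')|\leq B.
\]
In particular, $F+B$ is subadditive, and $\lambda:=\lim_{h\to\infty}F(h)/h\in[0,\infty)$ exists by Fekete's lemma.

Next, let $p\geq q>0$ satisfy $p+q<1/n$, and set $h:=U'(p)-U'(q)$.
The chain with all $k$ inner pairs equal to $(p,q)$ and with $p_n=r(kh)$ has $\delta_U=0$.
Hence
\begin{equation}\label{eq:kcopies}
\left|k\left(W'(p)-W'(q)\right)-F(kh)\right|\leq B.
\end{equation}
The choice $(p,q)=(r_0,r(h))$ gives $|kF(h)-F(kh)|\leq B$ for all $h\geq0$, and so
\[
|F(h)-\lambda h|\leq\sum_{l=0}^\infty\left|\frac{F(k^lh)}{k^l}-\frac{F(k^{l+1}h)}{k^{l+1}}\right|\leq\frac{B}{k-1}.
\]
As $F$ is unbounded, $\lambda$ is positive.
Inserting this bound at the point $kh$ into~\eqref{eq:kcopies}, we obtain
\[
\left|W'(p)-W'(q)-\lambda\left(U'(p)-U'(q)\right)\right|\leq\frac1k\left(B+\frac B{k-1}\right)=\frac B{n-3}.
\]
The left-hand side is symmetric in $p$ and $q$, so $\omega_{U,W}(1/n)\leq B/(n-3)$.
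\qed

\section{Proof of Lemma~\ref{lem:KL}}\label{app:KL}
Let $\Pi^*$ spread the mass $w:=1/(4L+1)=m^2r$ uniformly over each layer.
Its entries on $G_k$ are
\begin{equation}\label{eq:pistar}
\pi^*_k=\begin{cases}
r&\text{if }k\equiv3\pmod4,\\
r/m&\text{if $k$ is even},\\
r/m^2&\text{if }k\equiv1\pmod4\text{ and }1<k<4L+1,\\
2r/m^2&\text{if }k\in\{1,4L+1\}.
\end{cases}
\end{equation}
Every row and every column has mass $2r=1/n$.
Thus $\Pi^*$ is a plan of cost zero, and the error of any plan is its mass outside $G$.

The graph $G$ is connected, because $G_1$ is complete and each element of $V_k$ has a neighbor in $V_{k-1}$.
A nonempty proper set $R$ of rows has at least $|R|$ neighbors, since they receive all of its mass under $\Pi^*$.
If it had exactly $|R|$ neighbors, these would be adjacent to no other row, contrary to connectedness.
By Hall's theorem, $G$ therefore has a perfect matching after any one row and any one column are deleted.
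So some permutation uses exactly one position outside $G$.
The vertices of $\Pi(u_n,u_n)$ are the permutation matrices divided by $n$, and hence $\Delta_C(u_n,u_n)=1/n$.

For $1\leq k\leq4L$, set $a_k:=1$ if $k\equiv2,3\pmod4$ and $a_k:=1/m$ otherwise.
Set also $a_0:=a_{4L+1}:=2/m$.
For a row $i\in V_k$ and a column $j\in V_l$, let $z_{ij}:=ra_ka_l$.
By~\eqref{eq:pistar}, the matrix $(z_{ij})$ agrees with $\Pi^*$ on $G$.
Moreover,
\[
Z:=\sum_{i,j}z_{ij}=r\left(Lm^2+Lm+m\right)^2\leq r\left(\frac{(3L+1)m^2}{2}\right)^2\leq\frac1{2n}\left(\frac{4n}5\right)^2<\frac ne.
\]
Since $\log z_{ij}$ is the sum of a function of $i$ and a function of $j$, the expression $\sum_{i,j}\pi_{ij}\log(\pi_{ij}/z_{ij})$ differs from $D_{\KL}(\Pi,u_n\otimes u_n)$ by a constant on $\Pi(u_n,u_n)$.
It vanishes at $\Pi^*$.
Let $\Pi$ be the regularized plan, and let $E\in(0,1)$ be its error.
Compare $\Pi$ with $\Pi^*$, and apply the log-sum inequality separately on $G$ and outside $G$.
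This gives
\[
0\geq\frac E\eps+\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{z_{ij}}
\geq\frac E\eps+(1-E)\log(1-E)+E\log\frac EZ
\geq E\left(\frac1\eps-1+\log\frac EZ\right).
\]
Therefore $E\leq eZe^{-1/\eps}\leq ne^{-1/\eps}$.
\qed

\section{Proof of Lemma~\ref{lem:plateau}}
We keep the notation of Appendix~\ref{app:KL}.
Let $\Pi:=\Pi^U(C_{L,m},u_n,u_n,\eps)$, let $E$ be its error, and set $\theta:=E/w=(4L+1)E$.
We may assume $\theta\leq1/3$, and must show that $\theta\geq\kappa/(10\phi_U(r))$.

\emph{Step 1: symmetry.}
The following permutations preserve $C_{L,m}$.
The sets $V_0$ and $V_{4L+1}$ may be permuted arbitrarily.
For each $0\leq l<L$, the first coordinates in $V_{4l+1},\dots,V_{4l+4}$ may be permuted simultaneously.
The second coordinates may be permuted in $V_{4l+1}$ alone, in $V_{4l+4}$ alone, or in $V_{4l+2}$ and $V_{4l+3}$ simultaneously.
The group generated by these permutations acts transitively on each layer.
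By uniqueness of the minimizer, $\Pi$ takes a constant value $\pi_k$ on $G_k$.

\emph{Step 2: the masses of the layers.}
Let $w_k$ be the mass of $\Pi$ on $G_k$.
Let $v_k$ be its mass outside $G$ in the rows or columns that belong to $V_k$.
The marginal constraints read
\[
w_1+v_0=w,\qquad w_k+w_{k+1}+v_k=2w\quad\text{for }1\leq k\leq4L.
\]
By induction, $w_k-w=\sum_{l<k}(-1)^{k-l}v_l$.
The numbers $v_l$ with odd index sum to $E$, and so do those with even index.
Hence $|w_k-w|\leq E$, that is,
\begin{equation}\label{eq:near}
(1-\theta)\pi^*_k\leq\pi_k\leq(1+\theta)\pi^*_k\quad\text{for all }k.
\end{equation}

\emph{Step 3: a long cycle.}
The copies of the element $(1,1)$ in $V_2,V_3,\dots,V_{4L-1}$ form a path in $G$ from a column $j\in V_2$ to a row $i\in V_{4L-1}$.
Since $L\geq2$, the position $(i,j)$ has cost $1$.
Taking the alternating sum of~\eqref{eq:KKT} around the resulting cycle, we get
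\[
\frac1\eps+U'(\pi_{ij})=\sum_{k=3}^{4L-1}(-1)^{k+1}U'(\pi_k).
\]
By~\eqref{eq:near}, row $i$ has mass at least $(1-\theta)/n$ on $G$.
Thus $\pi_{ij}\leq2\theta r\leq(1-\theta)r\leq\pi_{4L-1}$, and so $U'(\pi_{ij})\leq U'(\pi_{4L-1})$.
The other terms of the sum form $L-1$ periods of length four.
Using~\eqref{eq:pistar}, \eqref{eq:near}, and $U''(t)\leq\phi_U(r)/t$ for $t\leq r$, we obtain
\begin{align*}
\frac1\eps&\geq(L-1)\left[U'\left((1-\theta)r\right)-2U'\left((1+\theta)\frac rm\right)+U'\left((1-\theta)\frac r{m^2}\right)\right]\\
&\geq(L-1)\left[\kappa-2\phi_U(r)\log\frac{1+\theta}{1-\theta}\right]
\geq(L-1)\left[\kappa-5\theta\phi_U(r)\right].
\end{align*}
In the last step we used $\log((1+\theta)/(1-\theta))\leq3\theta\log2$ on $[0,1/3]$, which holds by convexity.
As $1/\eps\leq(L-1)\kappa/2$, we conclude that $5\theta\phi_U(r)\geq\kappa/2$.
\qed

\section{Proof of Proposition~\ref{prop:nonsep}}
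The function $\psi$ is increasing and convex with $\psi(0)=0$.
Since $A\geq e\log n$, we have
\[
\psi'(s)\leq1,\qquad\frac{\psi''(s)}{\psi'(s)}=\frac{1-\alpha}{s\log(A/s)}\qquad\text{for }s\in(0,\log n].
\]

\emph{Step 1: convexity.}
Let $\Pi$ have positive entries.
Set $\ell_{ij}:=-\log(n\pi_{ij})>0$, $S:=S(\Pi)$, and $\vartheta:=1-\alpha/2$.
Jensen's inequality with the weights $\pi_{ij}\ell_{ij}/S$ gives
\[
\exp\left(\frac\vartheta S\sum_{i,j}\pi_{ij}\ell_{ij}^2\right)
\leq\frac1S\sum_{i,j}\pi_{ij}\ell_{ij}e^{\vartheta\ell_{ij}}
=\frac1{nS}\sum_{i,j}\ell_{ij}e^{-\alpha\ell_{ij}/2}\leq\frac AS.
\]
Let $(h_{ij})\neq0$ have zero row and column sums, and set $Q:=\sum_{i,j}h_{ij}^2/\pi_{ij}$.
By the Cauchy--Schwarz inequality and the last display, the second derivative of $\Phi$ in this direction satisfies
\[
\psi'(S)Q-\psi''(S)\left(\sum_{i,j}h_{ij}\ell_{ij}\right)^2\geq\psi'(S)Q\left(1-\frac{1-\alpha}\vartheta\right)>0.
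\]
So $\Phi$ is strictly convex on the plans with positive entries, and convex on $\Pi(u_n,u_n)$ by continuity.

\emph{Step 2: the minimizer.}
Suppose that $\Pi$ has a zero entry, and set $\Pi_t:=(1-t)\Pi+t\,u_n\otimes u_n$.
Then $S(\Pi_t)-S(\Pi)\geq ct\log(1/t)$ for some $c>0$ and all small $t>0$.
As $\psi$ is superadditive and $\psi(s)\geq(s/2)\psi'(s/2)$, we get
\[
\frac{\Phi(\Pi)-\Phi(\Pi_t)}t\geq\frac{\psi(ct\log(1/t))}t\to\infty\quad\text{as }t\downarrow0.
\]
Hence every minimizer of $\langle C,\cdot\rangle+\eps\Phi$ has positive entries, and there is only one, say $\Pi$.
Its first-order condition is that of the Kullback--Leibler problem with the parameter $\eps\psi'(S(\Pi))\leq\eps$.
Thus $\Pi$ solves that problem, and Lemma~\ref{lem:basic}\,(i) gives $E_\Phi(C,\eps)\leq E_{\KL}(C,u_n,u_n,\eps)$.

\emph{Step 3: the rate.}
We follow the fixed-point argument of~\cite[Section~2]{Weed}.
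Let $\Pi^*$ be the unique optimal plan.
It is a vertex, so $S(\Pi^*)=0$.
Write $\Delta:=\Delta_C(u_n,u_n)$ and $\rho:=E_\Phi(C,\eps)/\Delta>0$.
Comparison with $\Pi^*$ gives $\Delta\rho\leq\eps\psi(S(\Pi))$, and in particular $\rho\to0$ as $\eps\downarrow0$.

Writing $\Pi$ as a convex combination of vertices, we see that its mass $t$ outside the support of $\Pi^*$ is at most $\rho$.
By concavity, these entries contribute at most $t\log(n/t)$ to $S(\Pi)$.
The remaining $n$ entries contribute at most $t$, because $-\pi\log(n\pi)\leq1/n-\pi$.
For small $\eps$, we therefore have $S(\Pi)\leq s:=\rho\log(en/\rho)<A$, and
\[
\frac\Delta\eps\leq\frac{s\psi'(s)}\rho=\log\frac{en}\rho\cdot\left(\log\frac As\right)^{\alpha-1}=(1+o(1))\left(\log\frac1\rho\right)^\alpha.
\]
Solving for $\rho$ gives the stated bound.
\qed

\end{document}
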